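\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}

\newtheorem{myTheorem}{Theorem}[section]
\newtheorem{myProp}[myTheorem]{Proposition}
\newtheorem{myLemma}[myTheorem]{Lemma}
\newtheorem{myRem}[myTheorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\HP{\mathbb{H}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ecc}{ecc}

\title{Counting the patches of the optimal crop protection zone in a polygonal field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the crop protection model of Almeida, Jacob de Cordemoy, Moussa and Vauchelet, the optimal intervention zone is a superlevel set of the solution of $q-D\Delta q=1$ with zero boundary values. We ask into how many patches this zone can split when the field is a simple polygon with $N$ sides, not necessarily convex. We prove that the sum over all patches of $(\text{inradius}/\text{diameter})^4$ is at most $CN$, where $C$ does not depend on the polygon, the budget or~$D$. Hence there are $O(N)$ patches of bounded eccentricity, and this order is attained. We also prove that the torsion function of the polygon, which governs the limit $D\to\infty$, has $O(N^2)$ critical points. For all but finitely many budgets and for $D$ large enough, this bounds the number of patches of any eccentricity.
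\end{abstract}

\textbf{Keywords:} Optimal control, polygonal domains, superlevel sets, critical points, torsion function, topological degree.

\textbf{AMS Classification:} 35B38; 35J25; 35Q92; 49K20; 49Q10.

\section{Introduction}

\paragraph{Motivation}
In~\cite{AJMV}, Almeida, Jacob de Cordemoy, Moussa and Vauchelet study where predator reservoirs of given total area should be placed in order to protect a crop. They show that there is a unique optimal intervention zone, and they describe it by symmetrization in balls and in certain product domains. In their simulations on two nonconvex polygons, the zone is connected.

Real fields are often polygons with no symmetry. For such a field, a basic question is whether the optimal intervention consists of a few reservoirs or of a large number of scattered ones. Symmetrization gives no information on this. In this paper we bound the fragmentation of the optimal zone in terms of the number of sides of the field alone.

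\paragraph{Description of the optimal control problem}
Let $\Omega\subset\R^2$ be a \textit{simple polygon} with $N$ sides, that is, the interior of a Jordan curve made of $N$ segments, with interior angles $\beta_1,\dots,\beta_N\in\,]0,2\pi[\,\setminus\{\pi\}$. Fix a diffusion coefficient $D>0$, a degradation rate $\alpha>0$, a final time $T>0$ and a budget $L\in\,]0,|\Omega|[$. A control is a measurable function $u:\Omega\to[0,1]$ with $\int_\Omega u\le L$. It produces the protection $p_u$ given by
\[
p_u-D\Delta p_u=\mathrm{e}^{-\alpha(1-u)t}\ \text{ in }\Omega\times]0,T[,\qquad p_u=1\ \text{ on }\partial\Omega\times]0,T[,
\]
and the problem is to maximize $\int_0^T\!\int_\Omega p_u$. Let $q_D\in\mathrm{H}^1_0(\Omega)$ be the adjoint state, which solves
\begin{equation}\label{adjoint}
q_D-D\Delta q_D=1\ \text{ in }\Omega .
\end{equation}
By~\cite[Theorem 1.1 and Remark 3.2]{AJMV}, the unique optimal control is the characteristic function of the \textit{optimal zone}
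\[
\mathrm{E}_{D,L}:=\{q_D>\xi\},\qquad\text{where $\xi>0$ is such that }|\mathrm{E}_{D,L}|=L.
\]
(The level sets of $q_D$ are negligible, by analyticity.) We call \textit{patches} the connected components of $\mathrm{E}_{D,L}$. As $D\to\infty$, the function $4Dq_D$ tends to the \textit{torsion function} $\psi\in\mathrm{H}^1_0(\Omega)$, which we normalize by $-\Delta\psi=4$.

\paragraph{Notations}
We identify $\R^2$ with $\C$ through $z=x+iy$, and subscripts denote partial derivatives. The Hessian matrix is $\nabla^2$, and $\mathrm{B}(z,r)$ is an open disk. For a complex-valued $f$ we write $\Jac f=|f_z|^2-|f_{\bar z}|^2$. The \textit{eccentricity} $\ecc(P)$ of a bounded open set $P$ is its diameter divided by its inradius. Unless otherwise stated, $C$ denotes an absolute constant, which may change from line to line.

\paragraph{Main results}
The following theorem gathers our results.

\begin{myTheorem}\label{maintheo}
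There is an absolute constant $C$ such that, for every simple polygon $\Omega$ with $N$ sides:
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{it1} For all $D>0$ and all $L\in\,]0,|\Omega|[$,
\[
\sum_{P\text{ patch of }\mathrm{E}_{D,L}}\ecc(P)^{-4}\le CN.
\]
In particular, at most $C\Lambda^4N$ patches have eccentricity at most $\Lambda$.
\item\label{it2} The torsion function has at most $CN^2$ critical points in $\Omega$. For every budget $L$ outside a set of at most $CN^2$ values, there is $D_0=D_0(\Omega,L)$ such that $\mathrm{E}_{D,L}$ has at most $CN^2$ patches whenever $D\ge D_0$.
\end{enumerate}
Moreover, the order $N$ in item~\ref{it1} cannot be improved:
\begin{enumerate}[label={\rm(\roman*)},resume]
\item\label{it3} For all $D>0$ and $k\ge1$, there are a simple polygon with $4k$ sides and a budget for which at least $k$ patches have eccentricity at most $7$.
\end{enumerate}
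\end{myTheorem}

We expect the total number of patches to be $O(N)$ for every $D$, but we do not prove this. Outside the regime of item~\ref{it2}, very elongated patches are controlled only through the weighted sum of item~\ref{it1}.

\paragraph{Level sets and critical points}
In a convex domain, the superlevel sets of $\psi$ and of $q_D$ are convex~\cite{ML,KEN}, so there is a single patch. See also~\cite{CC} for the uniqueness of the critical point of stable solutions. Without convexity, natural geometric bounds fail. Gladiali and Grossi~\cite{GG} construct star-shaped domains, with only slightly negative boundary curvature, whose torsion function has arbitrarily many maxima. Magnanini conjectured that $\psi$ has no more local maxima than the distance to the boundary, and this was recently disproved by Edwards, Lundberg and Ramachandran~\cite{ELR}. Upper bounds for the torsion function were obtained in~\cite{LR} for quadrature domains and for domains in which $\psi_z+\bar z$ is rational. Both cases rest on an algebraic structure which a general polygon does not have. Critical points of Laplace eigenfunctions on polygons are studied in~\cite{JM}. We know of no earlier bound in terms of the number of sides for general polygons, either for $q_D$ or for $\psi$.

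\paragraph{Summary of the methodology}
For item~\ref{it1} we study the Hessian of $v=\log(1-q_D)$. Counting the zeros of $v_{zz}$ by a winding number goes back to Hopf's work on surfaces of constant mean curvature~\cite{HOPF}. Here $v_{zz}$ is not holomorphic and its zeros need not have positive index. Two facts make up for this. First, the total index is positive in each region where $\nabla^2v$ is definite. Second, the argument of $v_{zz}$ cannot increase by more than $\pi$ along a straight side. Stokes' formula then gives integral bounds of order $N$ on $\nabla^2v$. From these we count the large patches by the Alexandrov contact argument, and the small ones by Ancona's Hardy inequality~\cite{ANC}.

For item~\ref{it2} we use that $\psi_{zz}$ is given by an integral of Schwarz--Christoffel type, an observation of Trefftz~\cite{TRE}. We then apply Khovanskii's version of Rolle's theorem~\cite{KHO}, which was used in a similar spirit for the equilibria of point charges in~\cite{GNS}. To reach the exponent $2$, we keep the dependence on $N$ in two variables only, and we treat the rotation of the conformal map separately.

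\paragraph{Paper structure}
Section~\ref{prelim} contains the estimates on $\nabla^2v$ and the description of $\psi$ in conformal coordinates. Theorem~\ref{maintheo} is proved in Section~\ref{mainproof}, and Section~\ref{addrem} gives some complements. The classical results that we use are stated in Appendix~\ref{appA}. The counting argument behind item~\ref{it2} is in Appendix~\ref{appB}.

\section{Preliminary results}\label{prelim}

Dilating the field changes $D$, but neither $N$ nor the eccentricities. So in this section we take $D=1/4$. The function $W:=1-q_D$ satisfies
\[
\Delta W=4W\ \text{ and }\ 0<W<1\ \text{ in }\Omega,\qquad W=1\ \text{ on }\partial\Omega.
\]
If a side lies on $\{y=0\}$, then $W-\cosh 2y$ extends locally across it by odd reflection. Thus $W$ is real analytic up to the boundary, except at the vertices. Set
\[
v:=\log W,\qquad g:=v_z,\qquad F:=v_{zz},\qquad \delta:=v_{z\bar z}=1-|g|^2 .
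\]
The eigenvalues of $\nabla^2v$ are $2(\delta\pm|F|)$. Hence $\nabla^2v$ is positive definite on $U$ and definite on $\widetilde U$, where
\[
U:=\{z\in\Omega: |F|<\delta\},\qquad \widetilde U:=\{z\in\Omega:|F|<|\delta|\}.
\]
A point of $\overline\Omega$ other than a vertex is called \textit{flat} if $F=\delta=0$ there. A rotation of the coordinates multiplies $F$ by a constant of modulus one, so variations of $\arg F$ can be computed in any such coordinates.

\begin{myLemma}\label{local}
\begin{enumerate}[label={\rm(\alph*)}]
\item If $z_0$ is flat, then $F=\gamma(z-z_0)^k(1+o(1))$ near $z_0$, for some $\gamma\neq0$ and $k\ge1$. Moreover $|F|>|\delta|$ in a punctured neighborhood of $z_0$.
\item Near a vertex of angle $\beta$ one has $|F|>|\delta|$. The variation of $\arg F$ along the arc of radius $r$ around this vertex, traversed clockwise, tends to $(2\beta-\pi)_+$ as $r\to0$.
\item Suppose that a side lies on the real axis, with $\Omega$ locally above it. On this side $g=i\sigma(x)$ with $\sigma>0$, and
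\begin{equation}\label{side}
F=-\delta+i\sigma'=\sigma^2-1+i\sigma' .
\end{equation}
\end{enumerate}
\end{myLemma}

\begin{proof}
(a) Let $A$ be the affine function tangent to $v$ at $z_0$, and let $h=v-A$. We have $\Delta v=4-|\nabla v|^2$ and $|\nabla A|=2$, so
\[
4\delta=\Delta h=-2\nabla A\cdot\nabla h-|\nabla h|^2 .
\]
Since $v=0$ on $\partial\Omega$, the function $h$ is not identically zero. Its first nonzero Taylor term has some degree $k+2\ge3$, and the equation shows that this term is harmonic. Therefore $F=\gamma(z-z_0)^k+O(|z-z_0|^{k+1})$ with $\gamma\ne0$, while $\delta=O(|z-z_0|^{k+1})$.

(b) Put the vertex at $0$ and apply Proposition~\ref{corner} to $q_D$, using $F=W_{zz}/W-g^2$. If $\beta>\pi/2$ and $\nu=\pi/\beta$, then $g=O(r^{\nu-1})$. Hence $F=\gamma z^{\nu-2}(1+o(1))$ with $\gamma\neq0$, and $\delta=o(|F|)$. The variation tends to $(2-\nu)\beta=2\beta-\pi$. If $\beta=\pi/2$, then $F=\gamma(\log r)(1+o(1))$ with $\gamma\ne0$, and $\delta\to1$. If $\beta<\pi/2$, then $F\to-1+i\tan\beta$ and $\delta\to1$. In these two cases the variation tends to $0$.

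(c) On the side, $v_x=0$, and $v_y<0$ by Hopf's lemma. Finally, $i\sigma'=g_x=g_z+g_{\bar z}=F+\delta$.
\end{proof}

Let $V$ be a connected component of $\widetilde U$. By Lemma~\ref{local}, $\overline V$ contains no vertex and no flat point, so $\delta\ne0$ on $\overline V$. The functions
\[
a:=F/\delta,\qquad m:=1-|a|^2
\]
are therefore smooth on $\overline V$. One has $|a|<1$ in $V$, and $|a|=1$ on $\partial V$ because~\eqref{side} gives $|F|\ge|\delta|$ on the sides. Let $d_V$ be the Brouwer degree of $a$ over the unit disk. It is also the degree of $F$ on $V$ at the value $0$.

From $F_{\bar z}=\delta_z=-\delta(a\bar g+g)$ and $\dd g=\delta(a\,\dd z+\dd\bar z)$ one obtains
\begin{equation}\label{structure}
a_{\bar z}=\frac{\delta_z-a\,\delta_{\bar z}}{\delta}=-mg,\qquad \dd g=a\,\dd\bar g+\delta m\,\dd\bar z .
\end{equation}
The factor $m$, which vanishes on $\partial V$, is the key to the next two propositions.

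\begin{myProp}\label{degree}
Every component $V$ of $\widetilde U$ satisfies $d_V\ge1$, and $\sum_Vd_V\le\frac54N$.
\end{myProp}

\begin{proof}
By~\eqref{structure}, $\Jac a=|a_z|^2-|g|^2m^2$ and $|\nabla m|\le2(|a_z|+|g|m)$. Hence $\Jac a\ge\frac18|\nabla m|^2-2|g|^2m^2$. For $0<\varepsilon<1$, the change of variables formula for the degree gives
\[
\pi\Big(\frac1\varepsilon-1\Big)d_V=\int_{V\cap\{m>\varepsilon\}}\frac{\Jac a}{m^2}\ge\frac18\int_V\Big|\nabla\log_+\frac m\varepsilon\Big|^2-2\int_V|g|^2 .
\]
The function $\log_+(m/\varepsilon)$ has compact support in $V$ and increases to $+\infty$ as $\varepsilon\to0$. By the Poincar\'e inequality, the right-hand side tends to $+\infty$. Thus $d_V\ge1$.

By Lemma~\ref{local}, there are finitely many flat points. Remove from $\Omega$ the closed disks of small radius $r$ centered at the vertices and at the flat points, and call the result $\Omega_r$. By~\eqref{side}, a zero of $F$ on a side is flat, so $F\ne0$ on $\partial\Omega_r$. Also $\widetilde U\subset\Omega_r$, and every zero of $F$ in $\Omega_r$ lies in $\widetilde U$. Consequently $2\pi\sum_Vd_V$ is the variation of $\arg F$ along the positively oriented boundary $\partial\Omega_r$.

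The circles and half-circles around flat points are traversed clockwise, so each contributes a negative amount. Now consider a side, in the coordinates of~\eqref{side}. At a point where $\re F=0$ and $F\ne0$,
\[
(\arg F)'=-\frac{(\re F)'}{\im F}=-2\sigma<0 .
\]
Thus a continuous argument of $F$ can cross the values $\frac\pi2+\pi\mathbb Z$ only downwards along the straight parts, and it decreases from one end of each half-circle to the other. The whole side, with its half-circles, therefore contributes at most $\pi$. Since $(2\beta-\pi)_+\le\frac32\beta$ for $0<\beta<2\pi$ and $\sum_j\beta_j=(N-2)\pi$, letting $r\to0$ gives
\[
2\pi\sum_Vd_V\le N\pi+\sum_{j=1}^N(2\beta_j-\pi)_+\le\frac52N\pi .\qedhere
\]
\end{proof}

Let $\varphi:=2(\delta-|F|)_+$ be the positive part of the least eigenvalue of $\nabla^2v$. By Lemma~\ref{local}, it vanishes on $\partial\Omega$ and near the vertices, and it is Lipschitz on $\overline\Omega$.

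\begin{myProp}\label{energy}
One has
\[\int_U\det\nabla^2v\le\frac{5\pi}2N\qquad\text{and}\qquad\int_\Omega\big(|\nabla\varphi|^2+\varphi^2\big)\le CN .
\]
\end{myProp}

\begin{proof}
Let $V$ be a component of $U$. It is also a component of $\widetilde U$, and on it $|g|<1$ and $0<\delta\le1$. For a small regular value $\varepsilon$ of $m$, set $V_\varepsilon=V\cap\{m>\varepsilon\}$, and let $\ell_\varepsilon$ be the length of $\partial V_\varepsilon$. By the coarea formula, $\varepsilon\mapsto\ell_\varepsilon$ is integrable. We may thus let $\varepsilon\to0$ along a sequence for which $\varepsilon\ell_\varepsilon\to0$. All line integrals below are taken over $\partial V_\varepsilon$.

Let $\tau$ be the positively oriented unit tangent and $\mathrm n=-i\tau$ the outer normal. Then $\partial_\tau a=i\partial_{\mathrm n}a+2a_{\bar z}\bar\tau$. Since $\partial_{\mathrm n}|a|\ge0$, it follows from~\eqref{structure} that $\partial_\tau\arg a\ge-2\varepsilon/|a|$. Moreover $|a|$ is constant on $\partial V_\varepsilon$ and $\oint\dd\arg a=2\pi d_V$. Therefore
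\begin{equation}\label{variation}
\oint|\dd a|\le2\pi d_V+4\varepsilon\ell_\varepsilon .
\end{equation}

We now use Stokes' formula $\int_{V_\varepsilon}\Jac f=\frac12\im\oint\bar f\,\dd f$. Take first $f=g$, for which $\Jac g=-\frac14\det\nabla^2v$. By~\eqref{structure} and an integration by parts,
\[
\oint\bar g\,\dd g=-\frac12\oint\bar g^2\,\dd a+\varepsilon\oint\delta\bar g\,\dd\bar z .
\]
With~\eqref{variation}, this gives $\int_V\det\nabla^2v\le2\pi d_V$. The first estimate follows from Proposition~\ref{degree}.

Next let $b:=g\bar a-\bar g$, so that $|b|\le2$. By~\eqref{structure}, $\dd b=g\,\dd\bar a-\delta m\,\dd z$, that is, $b_z=-m$ and $b_{\bar z}=g\,\overline{a_z}$. Hence
\[
\Jac a+\Jac b=\big(|a_z|^2-|g|^2m^2\big)+\big(m^2-|g|^2|a_z|^2\big)=\delta\big(|a_z|^2+m^2\big).
\]
By Stokes' formula, the integral of this function over $V_\varepsilon$ is at most $\frac32\oint|\dd a|+\varepsilon\ell_\varepsilon$. Thus
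\begin{equation}\label{dirichlet}
\int_V\delta\big(|a_z|^2+m^2\big)\le3\pi d_V .
\end{equation}
On $V$ one has $\varphi=2\delta(1-|a|)\le2\delta m$, $|\nabla\delta|=2|\delta_z|\le4\delta$ and $|\nabla|a||\le|a_z|+m$. So $|\nabla\varphi|\le10\delta m+2\delta|a_z|$. The second estimate follows from~\eqref{dirichlet} and Proposition~\ref{degree}, since $\varphi=0$ outside $U$.
\end{proof}

We now turn the second estimate into a count of points. Let $\mathcal C$ be the open subset of $\Omega$ where $\nabla^2W$ is positive definite. It contains $U$, since $\nabla^2W=W(\nabla^2v+\nabla v\otimes\nabla v)$.

\begin{myProp}\label{points}
There is an absolute constant $c_1>0$ with the following property. Let $(z_j)$ be points of $\Omega$, no two of which are joined by a segment contained in $\mathcal C$. Suppose that, for some numbers $\kappa_j>0$,
\[
\nabla^2v(z_j)\ge\kappa_j\,\mathrm{Id}\qquad\text{and}\qquad|\nabla v(z_j)|^2\le c_1\kappa_j .
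\]
Then $\sum_j\kappa_j^2\le CN$.
\end{myProp}

\begin{proof}
For each unit vector $e$, the function $W_{ee}$ solves $\Delta h=4h$. If a Jordan curve lies in $\mathcal C$, its interior lies in $\Omega$, and $W_{ee}>0$ there by the maximum principle. Hence the components of $\mathcal C$ are simply connected. The Lipschitz function $\varphi$ vanishes on $\partial\mathcal C$. With $R(z):=\dist(z,\partial\mathcal C)$, Theorem~\ref{hardy} and Proposition~\ref{energy} give
\begin{equation}\label{hardybound}
\int_{\mathcal C}\varphi^2\big(1+R^{-2}\big)\le CN .
\end{equation}
By assumption, $|z_i-z_j|\ge\max(R(z_i),R(z_j))$ for $i\ne j$. So the disks $\mathrm B(z_j,r_j/2)$, where $r_j:=\min(1,R(z_j))$, are pairwise disjoint.

By Harnack's inequality, there is an absolute $H\ge1$ such that every positive solution of $\Delta h=4h$ in $\mathrm B(z_j,r_j)$ satisfies $H^{-1}\le h/h(z_j)\le H$ in $\mathrm B(z_j,r_j/2)$. We apply this to $w:=W/W(z_j)$ and to $w_{ee}$, and we set $\lambda:=w_{ee}(z_j)\ge\kappa_j$. Since $\nabla^2w$ is positive definite with trace $4w$,
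\[
|\nabla w_e|^2\le4w\,w_{ee}\le4H^2\lambda\qquad\text{in }\mathrm B(z_j,r_j/2).
\]
Choose $c_1=1/(8H^2)$ and $s=1/(6H^2)$. In $\mathrm B(z_j,sr_j)$ we obtain
\[
w_e^2\le(2c_1+8H^2s^2)\lambda\le\frac{\lambda}{2H^2},\qquad\text{hence}\qquad v_{ee}=\frac{w\,w_{ee}-w_e^2}{w^2}\ge\frac{\kappa_j}{2H^4}.
\]
As $e$ is arbitrary, $\varphi\ge\kappa_j/(2H^4)$ in this disk. There we also have $1+R^{-2}\ge1/(4r_j^2)$. The disk thus contributes at least $\pi s^2\kappa_j^2/(16H^8)$ to~\eqref{hardybound}, and summing over $j$ concludes the proof.
\end{proof}

We end this section with the torsion function. Let $\Phi$ be a conformal map from the upper half-plane $\HP$ onto $\Omega$ which does not send $\infty$ to a vertex. By the Schwarz--Christoffel formula,
\[
\Phi'(\zeta)=\gamma\prod_{j=1}^N(\zeta-\zeta_j)^{\mu_j},\qquad \zeta_j\in\R,\quad\mu_j=\frac{\beta_j}\pi-1\in\,]-1,1[ .
\]
Set $\Pi:=\prod_j(\zeta-\zeta_j)$, $\omega:=\psi_{zz}\circ\Phi$ and $G:=\psi_z\circ\Phi$. The next statement is essentially in~\cite{TRE}.

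\begin{myProp}\label{trefftz}
There is a polynomial $S$ of degree at most $3N$ such that
\begin{equation}\label{chain}
\dd\omega=\frac{S}{\Pi^3\,\Phi'^2}\,\dd\zeta,\qquad\dd G=\omega\,\Phi'\,\dd\zeta-\overline{\Phi'}\,\dd\bar\zeta .
\end{equation}
\end{myProp}

\begin{proof}
Since $\psi_{z\bar z}=-1$, the second identity holds and $\psi_{zz}$ is holomorphic. The function $\psi$ is analytic up to the open sides, by odd reflection of $\psi+2y^2$ in the coordinates of Lemma~\ref{local}(c). On a side with unit tangent $\tau$ one has $0=\partial_\tau^3\psi=2\re(\tau^3\psi_{zzz})$. So $B:=(\psi_{zzz}\circ\Phi)\,\Phi'^3$ is purely imaginary on $\R\setminus\{\zeta_j\}$, and it extends holomorphically to $\C\setminus\{\zeta_j\}$.

At distance $r$ from a vertex, rescaled elliptic estimates give $\psi_{zzz}=O(r^{-3})$, while $|\Phi'|=O(r/|\zeta-\zeta_j|)$. Thus the poles of $B$ have order at most $3$. Finally $B\to0$ at infinity, because $\Phi'=O(|\zeta|^{-2})$. Take $S=\Pi^3B$.
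\end{proof}

\section{Proof of Theorem~\ref{maintheo}}\label{mainproof}

\begin{proof}[Proof of item~\ref{it1}]
We may assume that $D=1/4$. Let $P$ be a patch, with inradius $\rho$ and diameter $\ell$, and let $\mathrm B(z_0,\rho)\subset P$. We have $\overline P\subset\Omega$, $v<t$ in $P$ and $v=t$ on $\partial P$, where $t=\log(1-\xi)$. The mean of $W$ over $\partial\mathrm B(z_0,\rho)$ equals $W(z_0)I_0(2\rho)$, where $I_0$ is the modified Bessel function. Hence, for an absolute constant $c_0>0$,
\begin{equation}\label{depth}
t-v(z_0)\ge\log I_0(2\rho)\ge c_0\min(\rho,\rho^2).
\end{equation}

\textit{Patches with $\rho\ge1$.} Let $\eta\in\R^2$ with $|\eta|<c_0\rho/\ell$. By~\eqref{depth}, the function $v(z)-\eta\cdot(z-z_0)$ attains its minimum over $\overline P$ in $P$. At this point $\nabla v=\eta$ and $\nabla^2v\ge0$. The area formula gives
\[
\pi c_0^2\ecc(P)^{-2}\le\int_{P\cap U}\det\nabla^2v .
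\]
The patches are disjoint. By Proposition~\ref{energy}, the sum of $\ecc(P)^{-2}$ over these patches is at most $CN$, and so is the sum of $\ecc(P)^{-4}$.

\textit{Patches with $\rho<1$.} Set $c_2=\min(c_0,c_1)$ and $\kappa_P=c_2\rho^2/\ell^2$. By~\eqref{depth}, the function $v(z)-\frac12\kappa_P|z-z_0|^2$ attains its minimum over $\overline P$ at some $z_P\in P$. There,
\[
\nabla^2v(z_P)\ge\kappa_P\,\mathrm{Id}\qquad\text{and}\qquad|\nabla v(z_P)|^2\le\kappa_P^2\ell^2=c_2\rho^2\kappa_P\le c_1\kappa_P .
\]
If a segment $[z_P,z_{P'}]$ lies in $\mathcal C$, then $W$ is convex along it. So $W<1-\xi$ on the segment, and $P=P'$. Proposition~\ref{points} now gives $\sum_P\kappa_P^2\le CN$, which is the required bound.
\end{proof}

\begin{proof}[Proof of item~\ref{it2}]
We first show that the critical set $K$ of $\psi$ in $\Omega$ is finite. It is compact, by Hopf's lemma near the sides and by Proposition~\ref{corner} near the vertices. Place a given point of $K$ at the origin. Since $\Delta\psi\ne0$, we may assume that $\psi_{yy}(0)\ne0$. Then $x$ and $s=\psi_y$ are analytic local coordinates, in which
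\[
\nabla\psi=(\phi(x,s),s),\qquad\phi(0,0)=0 .
\]
Either $\phi(\cdot,0)$ has an isolated zero at $0$, or it vanishes identically near $0$. So the nonisolated points of $K$ form a compact one-dimensional manifold without boundary. If this manifold were not empty, $\nabla\psi$ would vanish on a smooth Jordan curve. Integrating $\Delta\psi=-4$ inside this curve would give a contradiction. Hence $K$ is finite.

By Proposition~\ref{count} and Sard's theorem,
\begin{equation}\label{generic}
\#\{z\in\Omega:\nabla\psi(z)=\eta\}\le CN^2\qquad\text{for almost every }\eta\in\R^2 .
\end{equation}
In the coordinates above, fix a small $x_1$ with $\phi(x_1,0)\ne0$, say $\phi(x_1,0)>0$. By the intermediate value theorem, the equation $\nabla\psi=\eta$ has a solution near the origin for every small $\eta=(\eta_1,\eta_2)$ with $\eta_1>\phi(0,\eta_2)$. These values of $\eta$ form a set of density $1/2$ at $0$. The same holds if $\phi(x_1,0)<0$, with the opposite inequality. We do this in disjoint neighborhoods of the points of $K$ and average~\eqref{generic} over shrinking disks centered at $\eta=0$. This gives $\frac12\#K\le CN^2$.

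Finally, let $\psi_D=4Dq_D$, so that $-\Delta\psi_D=4-\psi_D/D$. By the maximum principle, $0\le\psi-\psi_D\le\|\psi\|_\infty\psi/(4D)$. Thus $\psi_D\to\psi$ uniformly, and also in $C^1_{\rm loc}(\Omega)$. The map $t\mapsto|\{\psi>t\}|$ is a homeomorphism from $]0,\max\psi[$ onto $]0,|\Omega|[$. Apart from at most $\#K$ budgets, the level $t$ which corresponds to $L$ is a regular value of $\psi$. Then $\mathrm E_{D,L}=\{\psi_D>t_D\}$ with $t_D\to t$, and for large $D$ this set is diffeomorphic to $\{\psi>t\}$. Each component of $\{\psi>t\}$ contains a local maximum of $\psi$, hence a point of $K$.
\end{proof}

\begin{proof}[Proof of item~\ref{it3}]
For $0<\varepsilon<1$, consider the comb
\[
\Omega=\big(]0,2k-1[\times]0,\varepsilon[\big)\cup\bigcup_{j=0}^{k-1}\big(]2j,2j+1[\times]0,1[\big),
\]
which has $4k$ sides. On each of the $k$ squares, $q_D$ is at least the solution of~\eqref{adjoint} in that square. So there is $\xi>0$, independent of $\varepsilon$, such that $q_D>\xi$ on the $k$ concentric disks of radius $1/3$.

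In the corridor $]x_0-\frac12,x_0+\frac12[\times]0,\varepsilon[$ between two squares, the maximum principle and $q_D\le1$ give
\[
q_D\le4(x-x_0)^2+\Big(4+\frac1{2D}\Big)y(\varepsilon-y).
\]
For small $\varepsilon$, the set $\{q_D>\xi\}$ therefore misses the middle segments of all the corridors. With $L=|\{q_D>\xi\}|$, the $k$ disks lie in distinct patches. Each of these has diameter at most $\sqrt5$, hence eccentricity at most $3\sqrt5<7$.
\end{proof}

\section{Additional results and remarks}\label{addrem}

As the budget grows, new patches appear at the local maxima of $q_D$. The results of Section~\ref{prelim} also count these points, over all levels at once.

\begin{myProp}
Let $\Omega$ be a simple polygon with $N$ sides and let $D>0$. The set where $\nabla^2\log(1-q_D)$ is positive definite has at most $5N/4$ components, and it meets every patch. Moreover,
\[
\sum_z\left(\frac{\det\nabla^2q_D(z)}{(\Delta q_D(z))^2}\right)^2\le CN,
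\]
where the sum runs over the nondegenerate local maxima of $q_D$. The same inequality holds for $\psi$.
\end{myProp}

\begin{proof}
Take $D=1/4$. The bound on the components is contained in Proposition~\ref{degree}. In any patch, the minimum of $v-\kappa|z|^2$ is attained at a point of $U$ if $\kappa>0$ is small.

At a nondegenerate local maximum of $q_D$ we have $\nabla v=0$, and $\nabla^2v=4\nabla^2q_D/\Delta q_D$. The least eigenvalue of this matrix is at least $4\det\nabla^2q_D/(\Delta q_D)^2$. Two critical points cannot be joined by a segment along which $W$ is strictly convex, so Proposition~\ref{points} applies. The inequality for $\psi$ follows because $4Dq_D\to\psi$ in $C^2_{\rm loc}(\Omega)$ and nondegenerate maxima persist.
\end{proof}

\begin{myRem}\normalfont
The number of sides cannot be replaced by the number of reentrant corners in a bound on the number of patches. Take a regular $M$-gon with center $0$ and apothem $1$. Remove a thin triangle with apex $0$ and base in the middle of one side. The resulting polygon has one reentrant corner. The distance to its boundary is at most $1/2$ on each segment from $0$ to the midpoint of another side. It exceeds $1/2$ somewhere on each segment from $0$ to a vertex in the quarter-plane opposite the notch. Now $-\sqrt D\log(1-q_D)$ tends uniformly to this distance as $D\to0$~\cite{VAR}. So for small $D$, some optimal zone has at least $M/4-1$ patches.
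\end{myRem}

\begin{myRem}\normalfont
The following observation indicates why elongated patches are harder to count. By the Cauchy--Kovalevskaya theorem, any analytic arc is a curve of maxima for some local solution of~\eqref{adjoint}. A tiny perturbation can create many thin patches along the arc, with almost no effect on the integrals in Proposition~\ref{energy}. For the torsion function, the exact identities~\eqref{chain} limit this phenomenon. We have no analogue of them for finite $D$.
\end{myRem}

\appendix

\section{Classical results}\label{appA}

The first statement gives the leading term of the corner expansion in H\"older spaces~\cite[Section 6.4]{GRI}.

\begin{myProp}\label{corner}
Let $q\in\mathrm H^1_0(\Omega)$ solve $-\Delta q=f$, where $f\ge0$ is H\"older continuous on $\overline\Omega$. Suppose that $\Omega$ coincides with $\{0<\arg z<\beta\}$ near the vertex $0$, and that $f(0)=4$. Then $q=q_0+q_1$, where, for $j=0,1,2$ and $r=|z|\to0$:
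\begin{itemize}
\item if $\beta>\pi/2$, $q_0=c\im z^{\pi/\beta}$ with $c>0$, and $\nabla^jq_1=o(r^{\pi/\beta-j})$;
\item if $\beta=\pi/2$, $q_0=-\frac4\pi\im(z^2\log z)$, and $\nabla^jq_1=O(r^{2-j})$;
\item if $\beta<\pi/2$, $q_0=2y(x\tan\beta-y)$, and $\nabla^jq_1=o(r^{2-j})$.
\end{itemize}
\end{myProp}

The constant $c$ is positive because $q$ is positive and superharmonic, so it dominates a positive multiple of $\im z^{\pi/\beta}$ near $0$. We use the proposition with $f=4$ and with $f=4W$. The latter is H\"older continuous since $\Omega$ is Lipschitz.

\begin{myTheorem}[Ancona~\cite{ANC}]\label{hardy}
If $V\subset\R^2$ is a bounded simply connected domain and $\varphi\in\mathrm H^1_0(V)$, then $\int_V\varphi^2\dist(\cdot,\partial V)^{-2}\le16\int_V|\nabla\varphi|^2$.
\end{myTheorem}

\begin{myTheorem}[Bihomogeneous B\'ezout theorem, see~\cite{MS}]\label{bezout}
Consider $k+2$ polynomials on $\C^2\times\C^k$, the $i$-th having degree at most $d_i$ in the first group of variables and at most $e_i$ in the second. The number of their isolated common zeros is at most the coefficient of $X^2Y^k$ in $\prod_i(d_iX+e_iY)$.
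\end{myTheorem}

\section{Counting the solutions of $\nabla\psi=\eta$}\label{appB}

We follow the elimination scheme of~\cite{KHO}, keeping track of two degrees. With the notation of Proposition~\ref{trefftz}, define real functions on $\HP$ by
\[
\Phi'=f_1\mathrm e^{i\vartheta}\quad(f_1>0),\qquad\omega=f_2+if_3,\qquad G=f_4+if_5 .
\]
Let $0\le l\le5$. A function of $(\zeta,s)\in\HP\times\R^k$ has \textit{level} $l$ and \textit{degree} $d$ if it is a real polynomial of degree at most $dN$ in $(\re\zeta,\im\zeta)$ and at most $d$ in $(s,\cos\vartheta,\sin\vartheta,f_1,\dots,f_l)$. It has level $-1$ if it involves only $\zeta$ and $s$. The same terms apply to $1$-forms through their coefficients.

The polynomial $Q:=|\Pi|^6$ is positive on $\HP$. By the Schwarz--Christoffel formula and~\eqref{chain}:
\begin{itemize}
\item $Q\,\dd\vartheta$ and $Q\,\dd\log f_1$ have level $-1$;
\item $Qf_1^2\,\dd f_l$ has level $l-1$, for $2\le l\le5$.
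\end{itemize}
The degrees of these forms are bounded by an absolute constant. Hence the differential of a function of level $l$, multiplied by $Q$ if $l\le0$ and by $Qf_1^2$ if $l\ge1$, has level $l$ and a degree bounded independently of $N$. A solution of a square system is \textit{nondegenerate} if the Jacobian determinant does not vanish there.

\begin{myProp}\label{count}
A system of $k+2$ equations of level $l\le5$ and degree $d$ has at most $C(k,d)N^2$ nondegenerate solutions in $\HP\times\R^k$. In particular, for every $\eta\in\R^2$, the equation $\nabla\psi=\eta$ has at most $CN^2$ nondegenerate solutions in $\Omega$.
\end{myProp}

\begin{proof}
The last assertion is the case of the system $2f_4=\eta_1$, $-2f_5=\eta_2$. We prove the first by induction on $l$, for all $k$ and $d$ at once. The constants in $O(\cdot)$ depend only on $k$ and $d$. For $l=-1$, Theorem~\ref{bezout} gives the bound $\binom{k+2}2(dN)^2d^k$. It gives the better bound $O(N)$ if one of the equations is affine in $\zeta$ and independent of $s$. Now let $l\ge0$, and assume the result at level $l-1$.

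\textit{Step 1: curves of level $l-1$.} Let $\Gamma\subset\HP\times\R^{k'}$ be a regular level set of $k'+1$ functions of level $l-1$, where $k'$ and the degrees are $O(1)$. It is a one-dimensional submanifold, closed in $\HP\times\R^{k'}$. Let $\varpi$ be a $1$-form which, after multiplication by a positive function, has level $l-1$ and degree $O(1)$. We claim that:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\Gamma$ has $O(N^2)$ noncompact components;
\item any family of disjoint arcs of $\Gamma$, on each of which $\varpi$ changes sign, has $O(N^2)$ members.
\end{enumerate}
The function $Z=(1+|\zeta|^2)/\im\zeta+|s|^2$ is proper. Given finitely many noncompact components, each of them meets $\{Z=M\}$ for a large regular value $M$ of $Z|_\Gamma$. The equation $(Z-M)\im\zeta=0$ is polynomial, so (a) follows from the induction hypothesis.

Orient $\Gamma$ by its defining functions. The sign of $\varpi$ along $\Gamma$ is then that of the determinant formed by $\varpi$ and their differentials. Up to a positive factor, this determinant is a function $J$ of level $l-1$ and degree $O(1)$. Given finitely many arcs as in (b), each contains a solution of $J=\varepsilon$ for a small regular value $\varepsilon$ of $J|_\Gamma$. So (b) also follows from the induction hypothesis.

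\textit{Step 2: the case $l\ge1$.} Fix finitely many nondegenerate solutions of the system. They persist if the right-hand sides are changed by small constants. Replace $f_l$ in the equations by a new variable $s'$. By Sard's theorem, we can choose the constants so that the new equations define a curve $\Gamma\subset\HP\times\R^{k+1}$ as in Step 1. The chosen solutions correspond to simple zeros on $\Gamma$ of
\[
h=s'-f_l\quad\text{if }l\ge2,\qquad h=\frac{s'}{f_1}-1\quad\text{if }l=1 .
\]
Step 1 applies to $\varpi=\dd h$. For $l=1$ this is because $f_1\,\dd h=\dd s'-s'\,\dd\log f_1$.

A component of $\Gamma$ which carries $n\ge1$ chosen points contains $n$ disjoint open arcs between consecutive ones if it is compact, and $n-1$ otherwise. On each such arc, $\dd h$ changes sign. By (a) and (b), the number of chosen points is $O(N^2)$.

\textit{Step 3: the case $l=0$.} We argue in the same way, replacing $(\cos\vartheta,\sin\vartheta)$ by two new variables $(s',s'')$ subject to $s'^2+s''^2=1$. Sard's theorem, applied on $\HP\times\R^k\times\mathbb S^1$, yields a regular curve $\Gamma$ of level $-1$. The chosen solutions correspond to points of $\Gamma$ where the circle-valued function $h=(s'+is'')\mathrm e^{-i\vartheta}$ equals $1$, with nonzero derivative. Step 1 applies to
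\[
\varpi=\dd\arg h=s'\,\dd s''-s''\,\dd s'-\dd\vartheta .
\]
On an arc between consecutive chosen points, either $\varpi$ changes sign or $\int|\varpi|\ge2\pi$. It remains to show that $\int_\Gamma|\varpi|=O(N^2)$. Since $|\mu_j|<1$,
\[
\int_\Gamma|\varpi|\le\int_\Gamma|\dd\arg(s'+is'')|+\sum_{j=1}^N\int_\Gamma|\dd\arg(\zeta-\zeta_j)| .
\]
By the area formula, each integral on the right equals the integral, over $\theta\in[0,2\pi]$, of the number of points of $\Gamma$ where the argument is $\theta$. For almost every $\theta$, these points are nondegenerate solutions of the equations of $\Gamma$ together with one affine equation. Theorem~\ref{bezout} thus bounds the first integral by $O(N^2)$. For each of the $N$ other integrals, the affine equation involves only $\zeta$, and the bound is $O(N)$. The total is $O(N^2)$.
\end{proof}

\end{document}
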